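# A Short Proof of Zhu's Equivalence Theorem for Subdifferentials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhu proved that five principles for viscosity subdifferentials are equivalent when each is required on all finite powers of a Banach space: two local fuzzy sum rules, the nonlocal fuzzy sum rule, the multidirectional mean value inequality and the extremal principle. We give a shorter, self-contained proof for all bornological and Hölder notions of smoothness. The nonlocal sum rule comes directly from the extremal principle by a choice of equivalent norm. The mean value inequality then takes one application of that rule, in the same space.

**Keywords:** Subdifferentials, fuzzy sum rules, mean value inequalities, extremal principle, Ekeland's principle.

**AMS subject classification:** Primary 49J52; Secondary 26B05.

## 1 Introduction

Subdifferential calculus can be built on a local or nonlocal fuzzy sum rule, on the Clarke–Ledyaev inequality [3], or on the Kruger–Mordukhovich extremal principle. Zhu [16] showed that these foundations are equivalent. Related equivalences for abstract subdifferentials are due to Ioffe [9] and Lassonde [10, 11]. This note simplifies the proof of Zhu's theorem in two places.

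First, Zhu reaches the nonlocal sum rule from the extremal principle by way of the Lipschitz sum rule. That route needs two conversions of normals into subgradients, an induction on the number of summands, and a sequence of penalized problems whose values must be followed to the limit. Here the penalty is built into a norm, and one epigraph is separated from one cone. One conversion remains, and the induction and the sequence disappear.

Second, the mean value inequality is usually proved in a special case and then extended by subdifferential calculus on $X\times\mathbb R$; see [1, 16] and the recent simplified proof for bounded sets in [8]. Hamamdjiev and Ivanov [7], who treat two bounded sets, avoid this extension by analysing the Lipschitz regularization of a convex hull function. We use their function, up to sign and closure, and observe that the nonlocal sum rule accepts it without regularization. This also covers unbounded sets.

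The other ingredients are known. Touching an epigraph with a cone is the Bishop–Phelps picture of Ekeland's principle [13]. Applying the extremal principle to an epigraph and a hypograph comes from Mordukhovich and Shao [12], as does the argument of Section 3.5. Penalizing the distances between the variables follows [15, 16], and Section 3.3 follows [4, 16]. Lemma 3.1 is known (see [2]); it is quoted in [16] and proved here. I have not compared the argument line by line with [9, 10], and claim no priority for its individual devices.

Section 2 states the theorem and two consequences of the proof. Section 3 gives the proof, in which the only variational result quoted is Ekeland's principle.

## 2 The Main Result and Two Consequences

### 2.1 The main result

Powers of a real Banach space carry the Euclidean product norm.

**Theorem 2.1** (Zhu [16]). *Let $X$ be a Banach space and $\beta$ a bornological or Hölder notion of smoothness. If one of the following holds on $X^N$ for every $N\ge1$, then so do all the others:*

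a. *the $\beta$-local Lipschitz fuzzy sum rule;*

b. *the $\beta$-nonlocal fuzzy sum rule;*

c. *the $\beta$-multidirectional mean value inequality;*

d. *the $\beta$-local fuzzy sum rule;*

e. *the $\beta$-extremal principle.*

We now define the terms. Throughout, $E$ is a power of $X$, and $B$ is the closed unit ball of the space in question. The functions $f,f_n$ are lower semicontinuous (lsc) with values in $\mathbb R\cup\{+\infty\}$. The indicator function of a set $S$ is $\iota_S$. Put
$$[x,Y]=\{x+t(y-x):y\in Y,\ 0\le t\le1\},\qquad \operatorname{diam}(y_1,\dots,y_N)=\max_{n,k}\|y_n-y_k\|,$$
$$\Lambda_Af=\sup_{\eta>0}\ \inf_{A+\eta B}f,\qquad
\Lambda(f_1,\dots,f_N)=\sup_{\eta>0}\ \inf\Big\{\sum_nf_n(y_n):\operatorname{diam}(y)\le\eta\Big\}.$$
Both suprema are limits as $\eta\downarrow0$.

A *bornology* $\beta$ is an upward directed cover of $X$ by closed, bounded, symmetric sets that is stable under scalar multiplication. On $X^N$ we use the sets $V^N$, $V\in\beta$. A Gateaux differentiable function $g$ on an open set is *$\beta$-smooth* if its difference quotients at each point converge uniformly for directions in each $\beta$-set, and $\nabla g$ is continuous for the topology of uniform convergence on $\beta$-sets. In the Hölder case $\beta=H(s)$, $0<s\le1$, we require instead that $\nabla g$ be norm continuous and that $g(y+h)=g(y)+\langle\nabla g(y),h\rangle+O(\|h\|^{1+s})$ at each $y$.

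**Definition 2.2.** We write $x^*\in Df(x)$ if $f(x)$ is finite and $x^*=\nabla g(x)$ for some $g$, Lipschitz and $\beta$-smooth near $x$, such that $f-g$ has a local minimum at $x$. The *normals* to a closed set $S$ at $x$ are the elements of $N(x;S)=D\iota_S(x)$.

**Definition 2.3** (nonlocal fuzzy sum rule). Whenever $f_1,\dots,f_N$ are bounded below on $E$, $m=\Lambda(f_1,\dots,f_N)$ is finite and $\varepsilon>0$, there are $z=(z_1,\dots,z_N)$ and $z_n^*\in Df_n(z_n)$ with
$$\operatorname{diam}(z)\cdot\max\{1,\|z_1^*\|,\dots,\|z_N^*\|\}<\varepsilon,\qquad \sum_nf_n(z_n)<m+\varepsilon,\qquad\Big\|\sum_nz_n^*\Big\|\le\varepsilon .$$

**Definition 2.4** (multidirectional mean value inequality). Let $Y\subset E$ be nonempty, closed and convex. Let $f$ be finite at $x$ and bounded below on $[x,Y]+\eta B$ for some $\eta>0$. Whenever $r<\Lambda_Yf-f(x)$ and $\varepsilon>0$, there are $z\in[x,Y]+\varepsilon B$ and $z^*\in Df(z)$ with
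$$f(z)<\Lambda_{[x,Y]}f+|r|+\varepsilon, \tag{1}$$
$$r<\langle z^*,y-x\rangle+\varepsilon\|y-x\|\quad\text{for all }y\in Y. \tag{2}$$

**Definition 2.5** (local fuzzy sum rule). Let $\sum_nf_n$ have a finite local minimum at $x$, and suppose that for some $\eta>0$
$$\sum_nf_n(x)\le\Lambda(f_1+\iota_{x+\eta B},\dots,f_N+\iota_{x+\eta B}). \tag{3}$$
Then for each $\varepsilon>0$ there are $z_n$ and $z_n^*\in Df_n(z_n)$ with
$$\|z_n-x\|\le\varepsilon,\qquad |f_n(z_n)-f_n(x)|\le\varepsilon,\qquad \Big\|\sum_nz_n^*\Big\|\le\varepsilon.$$

**Definition 2.6** (local Lipschitz fuzzy sum rule). This is the same statement, assuming in place of (3) that at most one $f_n$ fails to be Lipschitz near $x$.

**Definition 2.7** (extremal principle). A common point $x$ of closed sets $S_1,S_2\subset E$ is *locally extremal* if $(S_1-a_k)\cap S_2\cap U=\emptyset$ for some neighborhood $U$ of $x$ and some sequence $a_k\to0$. The principle asserts that, for such $x$ and each $\varepsilon>0$, there are $z_i\in S_i\cap(x+\varepsilon B)$ and $\xi_i\in N(z_i;S_i)+\varepsilon B$ with $\|\xi_1\|=\|\xi_2\|=1$ and $\xi_1+\xi_2=0$.

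**Remark 2.8.** These definitions spell out three conventions used in the proofs of [16]. None can be dropped.

- In Definition 2.3, $m$ is finite. Otherwise the indicators of two distinct points violate the rule.
- In Definition 2.4, the neighborhood of $[x,Y]$ is uniform. Otherwise the right side of (1) can be $-\infty$.
- In [16] the left side of (3) is the infimum of $\sum_nf_n$ over $x+\eta B$, a ball on which $x$ is understood to be a minimizer. Without this understanding the condition could always be met by changing the functions away from $x$, and the unconditional rule is false [14].

### 2.2 A sixth equivalent condition

The proof passes through a property that involves only one function.

**(V)** *Let $p$ be an equivalent norm on $E$, let $f$ be bounded below and finite at $y$, and let $\delta>0$. Then there are $z$ and $z^*\in Df(z)$ with*
$$f(z)+p(z-y)<f(y)+\delta,\qquad |\langle z^*,h\rangle|\le2p(h)\quad\text{for all }h\in E.$$

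For multiples of the given norm this is a familiar type of approximate Fermat rule; compare [11, Section 6]. What matters here is the freedom to choose $p$. Section 3.1 proves (e) ⇒ (V) ⇒ (b), which gives the following.

**Corollary 2.9.** *The conditions of Theorem 2.1 hold if and only if (V) holds on every power of $X$.*

### 2.3 Asplund spaces

The proof also applies to the ordinary Fréchet subdifferential, which consists of those $x^*$ with $f(x+h)\ge f(x)+\langle x^*,h\rangle-o(\|h\|)$; see Remark 3.3. For this subdifferential the Lipschitz fuzzy sum rule characterizes Asplund spaces [6], and powers of Asplund spaces are Asplund. We thus recover [16, Theorem 2.10]: each of (a)–(e), required on all powers of $X$ for the ordinary Fréchet subdifferential, holds exactly when $X$ is Asplund.

## 3 Proof of Theorem 2.1

We prove (e) ⇒ (b) ⇒ (c) ⇒ (d) ⇒ (a) ⇒ (e). Every power of $E$ is a power of $X$. All five statements are trivial for $X=\{0\}$, so assume $X\ne\{0\}$.

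Three facts are immediate from Definition 2.2.

**(P1)** $Df(x)$ depends only on the values of $f$ near $x$.

**(P2)** If $x^*\in Df(x)$, then $\langle x^*,h\rangle\le\liminf_{t\downarrow0}(f(x+th)-f(x))/t$ for all $h$. In particular, $x^*$ is a subgradient in the sense of convex analysis if $f$ is convex, and $\|x^*\|\le L$ if $f$ is $L$-Lipschitz.

**(P3)** If $f(y)=\sum_nf_n(y_n)$ on $E^N$ and $z^*\in Df(z)$, then $z_n^*\in Df_n(z_n)$. (Freeze the other variables.)

We use **Ekeland's principle** [5] in the following form. If $f$ is lsc and bounded below on a Banach space, $f(y)$ is finite and $p$ is an equivalent norm, then there is $u$ with
$$f(u)+p(u-y)\le f(y),\qquad f(u)\le f(w)+p(w-u)\quad\text{for all }w. \tag{4}$$

### 3.1 (e) ⇒ (b)

Since (e) is assumed only on powers of $X$, we place epigraphs in $E^2$. Fix $e\in E$ and $\ell\in E^*$ with $\|e\|=\|\ell\|=\ell(e)=1$, and put
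$$S_f=\{(w,v)\in E^2:f(w)\le\ell(v)\}.$$

**Lemma 3.1.** *Every normal to $S_f$ at $(z,v)$ has the form $(\xi,-\lambda\ell)$ with $\lambda\in\mathbb R$. If $\lambda>0$, then $\xi/\lambda\in Df(z)$.*

*Proof.* The set $S_f$ is invariant under translation by $\{0\}\times\ker\ell$, so (P2) gives the first claim.

Let $\lambda>0$. Take $g$ as in Definition 2.2 for this normal, with $g(z,v)=0$, so that $g\le0$ on $S_f$ near $(z,v)$. Put $G(w,t)=g(w,v+te)$. By continuity, there are a small $\kappa>0$ and a small open ball $U$ about $z$ such that $\partial_tG\le-\lambda/2$ on $U\times[-\kappa,\kappa]$ and $G(w,-\kappa)>0>G(w,\kappa)$ for $w\in U$. Let $\gamma(w)$ be the unique zero of $G(w,\cdot)$ in $(-\kappa,\kappa)$. Then $\gamma(z)=0$.

For $-\kappa\le t<\gamma(w)$ we have $G(w,t)>0$, hence $f(w)>\ell(v)+t$. Thus $f-\gamma\ge\ell(v)\ge f(z)$ on $U$, and $z$ minimizes $f-\gamma$ there.

It remains to check that $\gamma$ is smooth. The map $Q=-\nabla_wG/\partial_tG$ is bounded, and continuous in the same sense as $\nabla g$. Rolle's theorem gives
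$$\gamma(w')-\gamma(w)=\langle Q(c),w'-w\rangle$$
for some $c$ on the segment from $(w,\gamma(w))$ to $(w',\gamma(w'))$. So $\gamma$ is Lipschitz, and $c\to(w,\gamma(w))$ as $w'\to w$. The same identity now shows that the difference quotients converge uniformly on $\beta$-sets to the continuous derivative $\nabla\gamma(w)=Q(w,\gamma(w))$. In the Hölder case, expanding $G(w',\gamma(w'))=0$ about $(w,\gamma(w))$ gives the remainder $O(\|w'-w\|^{1+s})$. Finally, $\nabla\gamma(z)=\xi/\lambda$. ∎

**Lemma 3.2.** *The extremal principle on $E^2$ implies (V) on $E$.*

*Proof.* Take $u$ as in (4), and consider the translated cone
$$C=\{(w,v):\ell(v)+p(w-u)\le f(u)\}.$$
The point $(u,f(u)e)$ lies in $S_f\cap C$. By (4), $S_f+(0,te)$ misses $C$ for every $t>0$, so this point is extremal. For $\varepsilon>0$ we therefore get a point $(z,v)\in S_f$ within $\varepsilon$ of it, a normal $n_1=(\xi,-\lambda\ell)$ to $S_f$ at $(z,v)$, and a normal $n_2$ to $C$, with
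$$\|n_1\|\ge1-\varepsilon,\qquad\|n_1+n_2\|\le2\varepsilon.$$

For $h\in E$ let $k=(h,-p(h)e)$. Then $2\|k\|\le Mp(h)$, where $M>0$ depends only on $p$. Since $C+tk\subset C$ for $t\ge0$, (P2) gives $\langle n_2,k\rangle\le0$. Hence
$$\langle\xi,h\rangle+\lambda p(h)=\langle n_1,k\rangle\ge-M\varepsilon p(h).$$
Applying this to $\pm h$ yields
$$|\langle\xi,h\rangle|\le(\lambda+M\varepsilon)p(h)\quad\text{for all }h. \tag{5}$$

If $\lambda\le M\varepsilon$, then (5) forces $|\lambda|\le M\varepsilon$ and $|\xi|\le2M\varepsilon p$. For small $\varepsilon$ this contradicts $\|n_1\|\ge1-\varepsilon$. So $\lambda>M\varepsilon$. By Lemma 3.1, $z^*=\xi/\lambda\in Df(z)$, and (5) gives $|z^*|\le2p$.

Finally, $f(z)\le\ell(v)\le f(u)+\varepsilon$ and $\|z-u\|\le\varepsilon$. By (4), $f(z)+p(z-y)<f(y)+\delta$ for small $\varepsilon$. ∎

*Proof of (b).* Let $f_n$ and $m$ be as in Definition 2.3, put $f(y)=\sum_nf_n(y_n)$ on $E^N$, and fix $\delta\in(0,1)$. By the definition of $m$ we can choose, in this order,

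- $\eta>0$ such that $f>m-\delta$ wherever $\operatorname{diam}\le\eta$;
- $K\ge1$ such that $K\eta\ge m+2\delta-\inf f$;
- $y$ such that $f(y)+K\operatorname{diam}(y)<m+\delta$.

Since $\operatorname{diam}$ is a seminorm bounded by $2\|\cdot\|$,
$$p(h)=K\operatorname{diam}(h)+\delta\|h\|$$
is an equivalent norm on $E^N$. Let $z,z^*$ be given by (V) for this norm. Then $z_n^*\in Df_n(z_n)$ by (P3), and
$$f(z)+K\operatorname{diam}(z)\le f(z)+p(z-y)+K\operatorname{diam}(y)<m+2\delta.$$
This gives $f(z)<m+2\delta$ and $\operatorname{diam}(z)<\eta$. Hence $f(z)>m-\delta$, and so $K\operatorname{diam}(z)<3\delta$.

The bound $|z^*|\le2p$ gives $\|z^*\|\le6K$. Evaluated on vectors $(h,\dots,h)$, it also bounds the sum of the $z_n^*$. Altogether,
$$\operatorname{diam}(z)\cdot\max\{1,\|z^*\|\}<18\delta,\qquad\Big\|\sum_nz_n^*\Big\|\le2\sqrt N\,\delta.$$
Taking $\delta$ small proves (b). ∎

### 3.2 (b) ⇒ (c)

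Let $f,x,Y,r,\varepsilon$ be as in Definition 2.4. Let $T$ be the closure of the convex set $\{(x+t(y'-x),t):y'\in Y,\ 0\le t\le1\}$. Then
$$u+(1-t)(y-x)\in Y\quad\text{for all }(u,t)\in T,\ y\in Y. \tag{6}$$
Indeed, before taking the closure this point is $ty'+(1-t)y$, and $Y$ is closed and convex. Define
$$\psi(u)=\min\{-rt:(u,t)\in T\},\qquad\min\emptyset=+\infty.$$
This function is convex and bounded below. Compactness of $[0,1]$ shows that it is lsc and that finite minima are attained. Its domain lies in the closure of $[x,Y]$, and
$$\psi(x)\le0,\qquad\psi\le-r\ \text{ on }Y,\qquad\psi\le\max\{0,-r\}\ \text{ on }[x,Y].$$

Choose $\rho>0$ so that $f$ is bounded below on $W=\{w:\operatorname{dist}(w,[x,Y])\le\rho\}$. Then $m=\Lambda(f+\iota_W,\psi)$ is finite, with
$$m\le f(x),\qquad m\le\Lambda_{[x,Y]}f+\max\{0,-r\}. \tag{7}$$
Choose $0<\delta<\min\{\varepsilon,\rho\}$ so that $f>f(x)+r+\delta$ on $Y+\delta B$.

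Apply (b) to $f+\iota_W$ and $\psi$ with tolerance $\delta$. We get points $z,u$ with $\|z-u\|<\delta$ and $\psi(u)=-rt$ for some $(u,t)\in T$. In particular $\operatorname{dist}(z,[x,Y])<\delta$, so $z$ is interior to $W$. By (P1), the resulting subgradients satisfy
$$z^*\in Df(z),\qquad u^*\in D\psi(u),\qquad\|z^*+u^*\|\le\delta,$$
and we have $f(z)<m+rt+\delta$. Since $\max\{0,-r\}+rt\le|r|$, estimate (1) follows from (7).

If $t=1$, then $u\in Y$ by (6) and $f(z)<f(x)+r+\delta$ by (7), contrary to the choice of $\delta$. So $t<1$. For $y\in Y$, (P2) and (6) give
$$(1-t)\langle u^*,y-x\rangle\le\psi\big(u+(1-t)(y-x)\big)-\psi(u)\le-(1-t)r.$$
Therefore $r\le\langle z^*,y-x\rangle+\delta\|y-x\|$, which proves (2) for $y\ne x$. If $x\in Y$, then $r<\Lambda_Yf-f(x)\le0$, so (2) also holds for $y=x$. ∎

### 3.3 (c) ⇒ (d)

Assume (3). On $E^N$ put $f(y)=\sum_nf_n(y_n)$ and $\bar x=(x,\dots,x)$. For $0<\rho<\eta$ let
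$$Y=\{(x+h,\dots,x+h):\|h\|\le\rho\}.$$
Then $[\bar x,Y]=Y$, and (3) gives $\Lambda_Yf=f(\bar x)$. In particular, $f$ is bounded below on a uniform neighborhood of $Y$.

Apply (c) with $r=-\rho^2$ and $\varepsilon=\rho$. By (P3) we get $z_n^*\in Df_n(z_n)$ with $\|z_n-x\|\le2\rho$, $f(z)<f(\bar x)+\rho^2+\rho$, and
$$-\rho^2<\Big\langle\sum_nz_n^*,h\Big\rangle+\rho\sqrt N\,\|h\|\quad\text{for }\|h\|\le\rho.$$
Thus $\|\sum_nz_n^*\|\le(1+\sqrt N)\rho$. As $\rho\downarrow0$, we have $\liminf f_n(z_n)\ge f_n(x)$ for each $n$ and $\limsup\sum_nf_n(z_n)\le\sum_nf_n(x)$. Hence $f_n(z_n)\to f_n(x)$ for each $n$. ∎

### 3.4 (d) ⇒ (a)

Suppose that $x$ minimizes $\sum_nf_n$ on $x+\eta B$ and that $f_2,\dots,f_N$ are $L$-Lipschitz there. For $y_1,\dots,y_N$ in this ball,
$$\sum_nf_n(x)\le\sum_nf_n(y_1)\le\sum_nf_n(y_n)+NL\operatorname{diam}(y).$$
So (3) holds, and (d) applies. ∎

### 3.5 (a) ⇒ (e)

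Let $x,U,a_k$ be as in Definition 2.7. We may assume that $x+\varepsilon B\subset U$. Choose $a=a_k$ with $\|a\|<\varepsilon^2/2$, and on $E^2$ put
$$\bar x=(x,x),\qquad S=S_1\times\big(S_2\cap(x+\varepsilon B)\big),\qquad\varphi(y)=\|y_1-y_2-a\|.$$
Then $\varphi>0$ on $S$ and $\varphi(\bar x)<\varepsilon^2/2$. By (4) with $p=\frac\varepsilon2\|\cdot\|$, there is $u\in S$ with $\|u-\bar x\|<\varepsilon$ that minimizes
$$\iota_S+\varphi+\tfrac\varepsilon2\|\cdot-u\|.$$

Apply (a) to these three functions with a small tolerance. Subgradients of the third have norm at most $\varepsilon/2$. We thus obtain $z^*\in N(z;S)$ and $w^*\in D\varphi(w)$ with $\|z^*+w^*\|\le\varepsilon$, where $z,w$ are so close to $u$ that $\|z-\bar x\|<\varepsilon$ and $\varphi(w)>0$. By (P3) and (P1), $z_i^*\in N(z_i;S_i)$.

The convex function $\varphi$ is constant in the directions $(h,h)$. So (P2) gives $w^*=(\xi,-\xi)$, where $\xi$ is a subgradient of the norm at $w_1-w_2-a\ne0$. Hence $\|\xi\|=1$, and $\xi_1=-\xi$, $\xi_2=\xi$ satisfy Definition 2.7. This proves Theorem 2.1. ∎

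**Remark 3.3.** The definition of $D$ entered only through (P1)–(P3) and Lemma 3.1. For the ordinary Fréchet subdifferential, only the second claim of the lemma needs a new check.

Let $(\xi,-\lambda\ell)$, with $\lambda>0$, be a Fréchet normal to $S_f$ at $(z,v)$. Applying (P2) in the direction $(0,-e)$ shows that $f(z)=\ell(v)$. Suppose $\xi/\lambda$ is not a Fréchet subgradient of $f$ at $z$. Then there are $c>0$ and nonzero $h_k\to0$ with
$$f(z+h_k)\le f(z)+t_k,\qquad t_k=\langle\xi/\lambda,h_k\rangle-c\|h_k\|.$$
The increments $(h_k,t_ke)$ lead from $(z,v)$ into $S_f$ and have norm $O(\|h_k\|)$. The normal takes the value $\lambda c\|h_k\|$ on them, a contradiction.
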